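# On estimation below the spectral threshold in the reduced-rank regression with almost as many predictors as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian regression with almost as many predictors as observations, even a very large singular value of the coefficient matrix is buried among the spurious singular values of the least squares estimator. We ask whether it can still be recovered from this estimator. The answer depends on whether the data are real or complex. For real data and a matrix of rank one, no consistent estimator exists, although any two well-separated values can be told apart. For complex data we construct a consistent estimator, prove that it is asymptotically minimax, and find that the number of digits it recovers is governed by the arcsine law. The same estimator recovers a repeated singular value in both cases.

## 1. Introduction

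The reduced-rank regression of Anderson (1951) [1] and Izenman (1975) [8] relates an $N$-by-$r$ matrix of responses to an $N$-by-$p$ matrix of predictors by $Y=XA+U$, where $A$ has small rank. Kargin (2014) [12] studied the least squares estimator
$$\widehat A=(X^*X)^{-1}X^*Y=A+Z,\qquad Z=(X^*X)^{-1}X^*U,$$
for independent standard Gaussian $X$ and $U$, with $N/p\to1+\lambda$ and $p/r\to\beta$. For $\lambda>0$ he found a threshold $\overline\theta_A$ of the type known from [3] and [4]. A singular value of $A$ above the threshold produces an outlier and can be estimated consistently. One below the threshold produces no outlier, and he remarks that it cannot be estimated consistently.

The standing assumption of [12] also allows $\lambda=0$, which includes the spherical ensemble $X^{-1}U$, but the estimation theorems exclude this case. The formulas there give $\overline\theta_A\sim2/(\lambda\sqrt\beta)$ as $\lambda\to0$. With $k=N-p\ge0$, this expression reads
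$$\overline\theta=2\sqrt{pr}/k\in(0,\infty].$$
Thus for $\lambda=0$ arbitrarily large signals lie below the threshold. What does $\widehat A$ reveal about them?

We allow the entries of $X$ and $U$ to be real ($\kappa=1/2$) or complex ($\kappa=1$) standard Gaussian variables. We take
$$A=\theta\sum_{j=1}^d u_jv_j^*,\qquad \theta\in\Theta=[\theta_0,\rho\theta_0],$$
where $d\ge1$ and $\rho>1$ are fixed and $\{u_j\}$, $\{v_j\}$ are unknown orthonormal systems.

**Assumption A1.** *As $N\to\infty$, we have $p/r\to\beta\in(0,\infty)$, $\theta_0\to\infty$, $\theta_0/N\to0$ and $\limsup\rho\theta_0/\overline\theta<1$.*

This forces $k=O(N/\theta_0)$, so $\lambda=0$. The number of spurious singular values above $\theta$ is of order $N/\theta_0\to\infty$.

Signals below a spectral threshold were studied by Onatski, Moreira and Hallin (2013) [16], Onatski (2014) [15], Perry, Wein, Bandeira and Moitra (2018) [17], and Johnstone and Onatski (2020) [10]. In their rotationally invariant Gaussian models, real or complex, the laws of the spectrum below the threshold are mutually contiguous, which rules out consistent estimation. In our regime contiguity fails, and the real and complex problems have opposite answers. We know of no earlier spiked model with this property.

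We show that the signal plants a logarithmic singularity in the log-characteristic polynomial of the noise, and that it reveals essentially nothing more. Locating the singularity resembles the search for a path with elevated mean in a Gaussian binary tree. Arias-Castro, Candès, Helgason and Zeitouni (2008) [2] found the detection threshold for that problem, including the critical case. It is also the threshold of Kahane's multiplicative chaos [11], whose connection with characteristic polynomials is well known; see [13]. We borrow the spine method from branching random walks [14]. The loop equation method comes from Johansson [9] and Bourgade, Mody and Pain [5]; see [7] for the Jacobi case. The main new step is Lemma 3.3, which controls the true likelihood down to the microscopic scale.

The results are stated in Section 2, proved in Section 3, and summarized in Section 4. The Appendix contains the estimates for the Jacobi ensemble.

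## 2. Major results

### 2.1. The estimator

Integrating out the Wishart matrix $X^*X$ shows that the density of $Z$ is proportional to
$$\det(I+Z^*Z)^{-\kappa n},\qquad n=p+r+k.\tag{1}$$
We may therefore assume $r\le p$. Otherwise we transpose $\widehat A$ and replace $(p,r,N)$ by $(r,p,r+k)$. Put
$$\varepsilon=\theta_0^{-2},\qquad m=\sqrt{rN}/\theta_0,\qquad M=\min\{\theta_0,N/\theta_0\},\qquad L=\lfloor\log_2M\rfloor .$$
Then $M\to\infty$ and $M=O(m)$. Let $x_1,\dots,x_r$ be the squared singular values of $\widehat A$, and define
$$t_j=\frac{\theta_0^2}{1+x_j},\qquad t_\theta=\frac{\theta_0^2}{\theta^2}\in\mathcal I=[\rho^{-2},1],\qquad S(w)=\sum_{j=1}^r\frac1{w-t_j}.$$

With $h(w)=w(1-\varepsilon w)$, let $S_\pm(w)$ be the roots of
$$\Pi_w(S)=h(w)S^2+\big(k-(N-r)\varepsilon w\big)S+m^2 .$$
Put $k_0=k/(2m)$. By A1 there is $c_*>0$ such that, for large $N$, we have $\operatorname{Re}w-k_0^2\ge c_*$ on the rectangle
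$$\mathcal R=\{w:\operatorname{dist}(\operatorname{Re}w,\mathcal I)\le c_*,\ |\operatorname{Im}w|\le2\}.$$
The roots are analytic there, and we label them so that $S_\pm/m=-\big(k_0\pm i\sqrt{w-k_0^2}\big)^{-1}+o(1)$. Hence, on $\mathcal R$,
$$|S_\pm|\asymp\pm\operatorname{Im}S_\pm\asymp-\operatorname{Im}(wS_-)\asymp m,\qquad \overline{S_-(w)}=S_+(\bar w).\tag{2}$$

Let $\Delta=S-S_-$ and $w_*=1+i$. For $w\in\mathcal R$ with $\operatorname{Im}w>0$, define
$$H(w)=-2\kappa\operatorname{Re}\int_{w_*}^w\Delta(z)\,dz,\qquad \Phi(w)=H(w)+(1+\kappa)\log\operatorname{Im}w .$$
Thus $H$ is a centered multiple of the log-characteristic polynomial.

For $0\le s\le L$, divide $\mathcal I$ into $2^s$ equal cells. Let $\mathcal N_s$ consist of their midpoints shifted by $i2^{-s}$, and let $\mathcal N=\bigcup_s\mathcal N_s$. Our estimator is
$$\widehat\theta=\theta_0\,(\operatorname{Re}\widehat w)^{-1/2},\qquad \widehat w=\operatorname*{argmax}_{w\in\mathcal N}\Phi(w).$$

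### 2.2. Estimation of a simple singular value

Define the best guaranteed probability of relative accuracy $\delta$ by
$$P_N(\delta)=\sup_{\widetilde\theta}\ \inf_{\theta\in\Theta,\,u,\,v}\ \mathbb P\big(|\widetilde\theta/\theta-1|\le\delta\big),$$
where $\widetilde\theta$ ranges over all measurable functions of the matrix $\widehat A$.

**Theorem 2.1.** *Assume A1, real data and $d=1$. Then $P_N(\delta_N)\to0$ for every sequence $\delta_N\to0$.*

**Theorem 2.2.** *Assume A1, complex data and $d=1$. Then for every $a\in(0,1)$,*
$$P_N(M^{-a})\to\frac2\pi\arccos\sqrt a .$$
*The estimator $\widehat\theta$ attains this limit for all $a$. In particular, $\widehat\theta/\theta\to1$ in probability, uniformly in $\theta,u,v$.*

### 2.3. Repeated singular values and tests

**Theorem 2.3.** *Assume A1 and $d\ge2$. For real or complex data, $\widehat\theta/\theta-1=O_P(1/M)$ uniformly in the parameters.*

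**Theorem 2.4.** *Assume A1 and $d\ge1$. Let $\theta,\theta'\in\Theta$ satisfy $M|\theta'/\theta-1|\to\infty$. For real or complex data, there is a test of $\theta$ against $\theta'$, based on the singular values of $\widehat A$, whose two error probabilities tend to zero.*

**Remarks:** 1. By Theorem 2.4, the impossibility in Theorem 2.1 cannot be proved by comparing two hypotheses. The upper bounds in Theorems 2.1 and 2.2 hold for the average success probability when $\log\theta$, $u$ and $v$ are uniformly distributed.

2. As $w$ approaches $t_\theta$ through the levels $\mathcal N_s$, the values $\Phi(w)$ behave like a random walk with drift proportional to
$$\nu=2\kappa d-1-\kappa .$$
The point $t_\theta$ can be located down to the level at which this walk is largest. Theorems 2.1, 2.2 and 2.3 correspond to $\nu<0$, $\nu=0$ and $\nu>0$.

3. The theorems concern the information in the fitted coefficients. The upper bounds do not apply to an observer who also has $X$ and $Y$.

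## 3. Proofs of the main results

The constants $c,C$ do not depend on $N$, and $C_K$ may depend on a large parameter $K$. All estimates are uniform in $\theta\in\Theta$.

Let $\mathbb P_0$ be the law of $t=(t_j)$ when $A=0$. Let $\mathbb P_w$ have density
$$T_w=\Omega(w)^{-1}\prod_j|w-t_j|^{-2\kappa}$$
with respect to $\mathbb P_0$, where $\Omega(w)$ is the normalizing constant. Put $\mathbb Q=\mathbb P_{w_*}$ and
$$\mathcal R_\eta=\{w:\operatorname{dist}(\operatorname{Re}w,\mathcal I)\le c_*/2,\ \eta\le\operatorname{Im}w\le1\}.$$
We will often use the identities
$$\sum_j\frac1{|w-t_j|^2}=-\frac{\operatorname{Im}S(w)}{\operatorname{Im}w},\qquad \sum_j\frac{t_j}{|w-t_j|^2}=-\frac{\operatorname{Im}(wS(w))}{\operatorname{Im}w}.\tag{3}$$

The following lemma is proved in the Appendix.

**Lemma 3.1.** *Fix $c>0$ and let $c/m\le\eta\le1$.*

*(i) If $w,w'\in\mathcal R_\eta$, then $\mathbb E|\Delta(w)|^2\le C\eta^{-2}$ under $\mathbb P_0$ and under $\mathbb P_{w'}$.*

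*(ii) For a bounded number of points $w_b\in\mathcal R_\eta$ and bounded real $q_b$, under $\mathbb P_0$ and under $\mathbb Q$,*
$$\log\mathbb E\exp\sum_bq_bH(w_b)=-\kappa\sum_{b,b'}q_bq_{b'}\log|w_b-\bar w_{b'}|+O\Big(\sum_b|q_b|\Big).$$

Since $e^{H(w)}$ is proportional to $T_w/T_{w_*}$, part (ii) gives
$$e^{\Phi(w)}\,d\mathbb Q\asymp\operatorname{Im}w\ d\mathbb P_w,\qquad w\in\mathcal R_{c/m}.\tag{4}$$

### 3.1. Proof of Theorems 2.3 and 2.4

Let $H^0$ be the function $H$ computed from $Z$ instead of $\widehat A$, and let
$$\Phi^0(w)=H^0(w)-2\kappa d\log|w-t_\theta|+(1+\kappa)\log\operatorname{Im}w .$$

**Lemma 3.2.** $\max_{w\in\mathcal N}|\Phi(w)-\Phi^0(w)|=O_P(1)$.

**Proof:** We use the determinantal reduction of [4] and [12] at complex arguments. By the invariance of (1), the frames $u=(u_j)$ and $v=(v_j)$ may be taken uniformly distributed, independent of each other and of $Z$.

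Put $z=\theta_0^2/w-1$ and $\sigma=\sqrt z$ with $\operatorname{Re}\sigma>0$. Since $z-x_j=\theta_0^2(t_j-w)/(wt_j)$,
$$H(w)-H^0(w)=-2\kappa\log\left|\frac{\mathcal D(w)}{\mathcal D(w_*)}\right|,\qquad \mathcal D(w)=\frac{\det(z-\widehat A^*\widehat A)}{\det(z-Z^*Z)}.$$
Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, $J=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix}$ and $V=\operatorname{diag}(u,v)$. Sylvester's identity gives
$$\mathcal D(w)=\det\Big(I_{2d}-\frac\theta\sigma J(I+\mathcal E)\Big),\qquad \mathcal E=V^*(\mathcal Z^2+\sigma\mathcal Z)(z-\mathcal Z^2)^{-1}V .$$

In the next display $x_j$, $t_j$ and $S$ refer to $Z$. The second moments of bilinear forms in uniform frames give
$$\mathbb E\big(\|\mathcal E\|^2\mid Z\big)\le\frac C{N^2}\left(\Big|\sum_j\frac{x_j}{z-x_j}\Big|^2+\sum_j\frac{x_j^2+|z|x_j}{|z-x_j|^2}\right).$$
The first sum equals $-h(w)S(w)-\varepsilon rw$. By (3), the second is at most $C|S(w)|/\operatorname{Im}w$. Lemma 3.1(i) therefore gives $\mathbb E\|\mathcal E\|^2\le Cm^2/N^2\le C/M^2$ for $w\in\mathcal N\cup\{w_*\}$.

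The normal matrix $I-(\theta/\sigma)J$ has eigenvalues $1\pm\theta/\sigma$. The first has modulus of order one, and their product is $1-w/t_\theta+O(\varepsilon)$, where $\varepsilon=o(1/M)$. Hence $|\mathcal D(w)|\asymp|w-t_\theta|^d$ whenever $\|\mathcal E\|\le c|w-t_\theta|$. By Chebyshev's inequality, this fails at $w_*$ or at some point of level $s\le L-K$ with probability at most
$$CM^{-2}\sum_{s\le L-K}4^s\le C4^{-K}.$$

The counting functions of the two spectra differ by at most $d$, so their transforms $S$ differ by at most $\pi d/\operatorname{Im}w$. Consequently $\Phi-\Phi^0$ changes by at most $C_K$ between a point of the last $K$ levels and the point of level $L-K$ above its cell. $\square$

Let $\zeta_s\in\mathcal N_s$ be a point whose cell contains $t_\theta$, and put $W_s=\Phi^0(\zeta_s)$. We have $|\zeta_s-t_\theta|\asymp2^{-s}$ and $|\zeta_s-\bar\zeta_{s'}|\asymp2^{-\min(s,s')}$. Lemma 3.1(ii) gives
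$$\log_2\mathbb E\exp\sum_bq_bW_{s_b}=\nu\sum_bq_bs_b+\kappa\sum_{b,b'}q_bq_{b'}\min(s_b,s_{b'})+O\Big(\sum_b|q_b|\Big).\tag{5}$$

For $w\in\mathcal N$, let $s(w)=\max\{0,\lfloor-\log_2|w-t_\theta|\rfloor\}$, and define
$$\Sigma_{s,l}=\sum_{w\in\mathcal N_l:\ s(w)=s}e^{\Phi^0(w)}.$$
The sum is empty unless $s\le l$, and it has at most $C2^{l-s}$ terms. Each of its points satisfies $|w-\bar\zeta_s|\asymp2^{-s}$. By Lemma 3.1(ii),
$$\mathbb Ee^{\Phi^0(w)-W_s}\le C\,2^{\kappa(l-s)}2^{-(1+\kappa)(l-s)}=C2^{s-l}.$$
Therefore
$$\mathbb E\big[e^{-W_s}\Sigma_{s,l}\big]\le C.\tag{6}$$

**Proof of Theorem 2.3:** Here $\nu>0$. If $\max_{\mathcal N}|\Phi-\Phi^0|\le K$ and $s(\widehat w)=s$, then $\sum_l\Sigma_{s,l}\ge e^{W_L-2K}$. This requires
$$e^{-W_s}\sum_l\Sigma_{s,l}\ge2^{\nu(L-s)/2}\qquad\text{or}\qquad e^{W_s-W_L}\ge e^{-2K}2^{-\nu(L-s)/2}.$$
Apply Markov's inequality, using (6) for the first event and (5) with a small exponent for the second. The total probability is at most $C_K(L-s+1)2^{-c(L-s)}$. Summing over $s$ and using Lemma 3.2, we get $L-s(\widehat w)=O_P(1)$. Hence $|\widehat w-t_\theta|=O_P(1/M)$. $\square$

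**Proof of Theorem 2.4:** Choose $l\ge0$ with $2^{-l}\asymp|t_\theta-t_{\theta'}|$, so that $L-l\to\infty$. Consider the statistic $H(\zeta_L)-H(\zeta_l)$, where the points $\zeta_s$ are those of $\theta$. By (5), the same difference for $H^0$ is $O_P(\sqrt{L-l})$. By Lemma 3.2, under $\theta$ the statistic equals $2\kappa d(L-l)\log2+O_P(\sqrt{L-l})$. Under $\theta'$ it is $O_P(\sqrt{L-l})$, because $|\zeta_L-t_{\theta'}|\asymp|\zeta_l-t_{\theta'}|$. $\square$

### 3.2. Proof of Theorems 2.1 and 2.2

The next lemma says that the spectrum is no more informative than a sample from $\mathbb P_w$ with $w\in\mathcal N_L$ close to $t_\theta$. It is proved in Section 3.3.

**Lemma 3.3.** *Let $d=1$, and let $\log\theta$, $u$ and $v$ be independent and uniformly distributed. On an extended probability space there is a random point $\omega\in\mathcal N_L$ with $|\omega-t_\theta|=O_P(1/M)$ such that, for any sequence of families $(\mathcal A_w)$ of measurable sets of spectra,*
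$$\frac1M\sum_{w\in\mathcal N_L}\mathbb P_w(\mathcal A_w)\to0\quad\Longrightarrow\quad\mathbb P(t\in\mathcal A_\omega)\to0 .$$

We bound $P_N(\delta)$ by the best average success probability under this prior. The density of $\widehat A$ given $\theta$ then depends only on $t$, so it suffices to consider estimators $\widetilde\theta(t)$.

Let $\delta\to0$ and $M\delta\to\infty$, and put
$$\mathcal B(t)=\{w\in\mathcal N_L:|w-t_{\widetilde\theta}|\le4\delta\}.$$
Let $\Upsilon(t)\ge0$ be any statistic with $\mathbb E_{\mathbb Q}\Upsilon\to0$. Take
$$\mathcal A_w=\Big\{t:\ w\in\mathcal B(t),\ \sum_{w'\in\mathcal B(t)}e^{\Phi(w')}\le\Upsilon(t)\Big\}.$$
By (4), $M^{-1}\sum_w\mathbb P_w(\mathcal A_w)\le C\,\mathbb E_{\mathbb Q}\Upsilon\to0$. Hence $\mathbb P(t\in\mathcal A_\omega)\to0$.

If $|\widetilde\theta/\theta-1|\le\delta$, then $\mathcal B(t)$ lies within $7\delta$ of $t_\theta$. Outside an event of vanishing probability it also contains $\omega$. Therefore
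$$\mathbb P\big(|\widetilde\theta/\theta-1|\le\delta\big)\le\mathbb P(\Sigma_\delta>\Upsilon)+o(1),\tag{7}$$
where, by Lemma 3.2,
$$\Sigma_\delta:=\sum_{w\in\mathcal N_L:\,|w-t_\theta|\le7\delta}e^{\Phi(w)}\le O_P(1)\sum_{s\ge s_\delta}\Sigma_{s,L},\qquad s_\delta=\lfloor-\log_2(7\delta)\rfloor .$$

**Proof of Theorem 2.1:** By enlarging $\delta=\delta_N$, we may assume $M\delta\to\infty$. Here $\kappa=1/2$ and $\nu=-1/2$, so (5) gives $\mathbb Ee^{W_s/2}\le C2^{-s/8}$. By (6) and Hölder's inequality,
$$\mathbb E\,\Sigma_{s,L}^{1/3}\le\big(\mathbb E\,e^{-W_s}\Sigma_{s,L}\big)^{1/3}\big(\mathbb Ee^{W_s/2}\big)^{2/3}\le C2^{-s/12}.$$
Subadditivity of the cube root gives $\Sigma_\delta=O_P(\delta^{1/4})$. Now apply (7) with $\Upsilon=\delta^{1/8}$. $\square$

**Proof of Theorem 2.2:** Here $\kappa=1$ and $\nu=0$. Consider the linear interpolation of $s/L\mapsto W_s/\sqrt{2L\log2}$. Formula (5) with exponents of order $L^{-1/2}$ shows that its finite-dimensional distributions converge to those of a standard Brownian motion. With exponents $\pm|s-s'|^{-1/2}$ it gives $\mathbb E(W_s-W_{s'})^4\le C|s-s'|^2$, and hence tightness in $C[0,1]$. This holds along every sequence $\theta\in\Theta$.

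Brownian motion on $[0,1]$ has an almost surely unique maximizer $\tau_*$. By Lévy's arcsine law, $\mathbb P(\tau_*>a)=\frac2\pi\arccos\sqrt a$.

By (6), $\sum_{s,l}e^{-W_s}\Sigma_{s,l}=O_P(L^2)$. Thus $\Phi^0(w)\le W_{s(w)}+2\log L+O_P(1)$ simultaneously for all $w\in\mathcal N$. Lemma 3.2 and the definition of $\widehat w$ give
$$W_{s(\widehat w)}\ge\max_sW_s-2\log L-O_P(1).$$
Hence $s(\widehat w)/L$ converges in distribution to $\tau_*$. Since $|\widehat\theta/\theta-1|\le C2^{-s(\widehat w)}$, the estimator succeeds with at least the stated probability.

For the converse, apply (7) with $\delta=M^{-a}$ and $\Upsilon=L^{-2}\sum_{w\in\mathcal N}e^{\Phi(w)}$. By (4), $\mathbb E_{\mathbb Q}\Upsilon\le C/L$. By (6) and Lemma 3.2,
$$\log\Sigma_\delta\le\max_{s\ge s_\delta}W_s+\log L+O_P(1),\qquad \log\Upsilon\ge\max_sW_s-2\log L-O_P(1).$$
Since $s_\delta/L\to a$, it follows that $\limsup\mathbb P(\Sigma_\delta>\Upsilon)\le\mathbb P(\tau_*\ge a)$. Consistency follows by letting $a\downarrow0$. $\square$

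### 3.3. Proof of Lemma 3.3

**Step 1. An exact conditional likelihood.** Only singular values matter, so take $v=e_1$. Let $Z'$ be $Z$ without its first column. By (1), $Z'$ has density proportional to $\det(I+Z'^*Z')^{-\kappa(n-1)}$, and the first column can be written as $(I+Z'Z'^*)^{1/2}g/\sqrt\chi$. Here $g$ is a standard Gaussian $p$-vector, $\chi$ is the squared norm of a standard Gaussian $(r+k)$-vector, and $g,\chi,Z'$ are independent.

Independently of these, let $g'$ be a copy of $g$, and let $\vartheta$ be log-uniform on $\sqrt{(r+k)/p}\;\Theta$. Set $\theta u=\vartheta g'/\sqrt\chi$. Given $(Z,\chi,g')$, the variable $\log\theta$ is uniform on a translate of $\log\Theta$ by $O_P(N^{-1/2})$. The law of $(\theta,u,Z)$ is therefore within $o(1)$ in total variation of the law in the lemma. By coupling, it suffices to work with the new law.

Put $\tau=1+\vartheta^2$. The first column of $\widehat A$ is now $(\tau I+Z'Z'^*)^{1/2}\tilde g/\sqrt\chi$, where $\tilde g$ is standard Gaussian and independent of $(\vartheta,\chi,Z')$. The variables
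$$B_1=\frac{|\tilde g|^2}{|\tilde g|^2+\chi}\sim\operatorname{Beta}(\kappa p,\kappa(r+k)),\qquad B_2=\frac{\tilde g^*(I+Z'Z'^*)^{-1}\tilde g}{|\tilde g|^2}\sim\operatorname{Beta}(\kappa N,\kappa(r-1))$$
are independent. The law of $B_2$ follows from invariance and the same column decomposition applied to $Z'^*$.

Let $R_c=[(cI+\widehat A^*\widehat A)^{-1}]_{11}$. Schur's formula gives
$$R_\tau=\frac{1-B_1}{\tau},\qquad R_1=\frac{1-B_1}{1+\vartheta^2B_1B_2}.\tag{8}$$
Divide the conditional density of the first column of $\widehat A$ by that of the first column of $Z$. Given $\vartheta$, the density of $\widehat A$ with respect to the law of $Z$ is then proportional to
$$\prod_j\Big(\frac{1+x_j}{\tau+x_j}\Big)^\kappa\Big(\frac{R_\tau}{R_1}\Big)^{\kappa(n-1)}.$$

Let $o_j$ be the squared moduli of the first coordinates of the eigenvectors of $\widehat A^*\widehat A$. When $A=0$, they are independent of $t$ and have the Dirichlet law $\mathrm{Dir}$ with all parameters $\kappa$. The substitution $a_j=o_j/((\tau+x_j)R_\tau)$ turns $\mathrm{Dir}(do)$ into $\prod_j(\tau+x_j)^\kappa R_\tau^{\kappa r}\,\mathrm{Dir}(da)$. With $V_+=\sum a_jt_j$ and $V_-=\sum a_j/t_j$, we have
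$$R_1/R_\tau=1+\varepsilon\vartheta^2V_+,\qquad \varepsilon/R_\tau=\varepsilon\vartheta^2+V_-.\tag{9}$$
Hence the law of $(t,a)$ given $\vartheta$ is proportional to
$$(1+\varepsilon\vartheta^2V_+)^{-\kappa(n-1)}(\varepsilon\vartheta^2+V_-)^{-\kappa r}\,\Lambda,\qquad \Lambda=\prod_jt_j^{-\kappa}\,\mathbb P_0(dt)\,\mathrm{Dir}(da).\tag{10}$$

Take further independent gamma variables $\Gamma_1,\Gamma_2$ with shapes $\kappa(n-1)$ and $\kappa r$. Define $\alpha,y>0$ by
$$\alpha=\varepsilon\vartheta^2\Gamma_1R_\tau/R_1,\qquad \alpha y^2=\Gamma_2R_\tau/\varepsilon .$$
By (9), the normalizing factors of their gamma densities cancel the two powers in (10). Given $(\vartheta,\alpha,y)$, the law of $(t,a)$ is thus proportional to $e^{-\alpha V_+-\alpha y^2V_-}\Lambda$.

Put $E_j=(t_j-y)^2/t_j$. The conditional density of $t$ with respect to $\mathbb P_0$ is $\ell/\bar\ell$, where
$$\ell=\frac{\alpha^{\kappa r-1}}{\Gamma(\kappa r)}\prod_jt_j^{-\kappa}\int e^{-\alpha\sum a_jE_j}\,\mathrm{Dir}(da),\qquad \bar\ell=\bar\ell(y,\alpha)=\mathbb E_0\,\ell .$$
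Let $G_j$ be independent gamma variables of shape $\kappa$. For $\gamma>-\min_j E_j$, let $f_\gamma$ be the density of $\sum_jG_j/(E_j+\gamma)$. Writing this density as an integral over the simplex gives
$$\ell=e^{\gamma\alpha}f_\gamma(\alpha)\prod_j\big[t_j(E_j+\gamma)\big]^{-\kappa}.\tag{11}$$
For small $\gamma>0$ we have $t_j(E_j+\gamma)=|t_j-w(\gamma)|^2$, where
$$w(\gamma)=y-\gamma/2+i\sqrt{y\gamma-\gamma^2/4}.$$
The product in (11) is then $\Omega(w(\gamma))\,T_{w(\gamma)}$.

**Step 2. Typical values.** By (8),
$$\alpha=\frac{\varepsilon\vartheta^2\Gamma_1(1+\vartheta^2B_1B_2)}{1+\vartheta^2},\qquad y^2=\frac{\Gamma_2(1-B_1)}{\Gamma_1\,\varepsilon^2\vartheta^2(1+\vartheta^2B_1B_2)} .$$
Hence $cN\le\alpha\le CN$ with probability tending to one. Also
$$y^2/t_\theta^2=\frac{rp}{N(r+k)}+O_P(N^{-1/2}+\varepsilon)=1+O_P(1/M).$$
In particular, $y\in\mathcal I$ with probability tending to one. We work on the intersection of these two events, and let $\omega\in\mathcal N_L$ be the point whose cell contains $y$.

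The derivative of $\log y$ with respect to $\log\vartheta$ lies in $[-2,-1]$. Therefore $y$ has a bounded conditional density on $\mathcal I$ given $Z'$.

The spectrum of $Z'$ interlaces the spectra of both $Z$ and $\widehat A$. Thus the function $\Delta$ of $Z'$ differs from each of theirs by at most $\pi/\operatorname{Im}w$. Apply Lemma 3.1(i) to $Z$, pass to $Z'$, use the mean value inequality for $|\Delta|^2$, and integrate over $y$. For deterministic $\eta\to0$ with $\eta\ge c/m$ and any fixed $K_0$, we obtain for the spectrum of $\widehat A$
$$\mathbb E\Big[\mathbf 1_{y\in\mathcal I}\ \sup\big\{|\Delta(w)|^2:\ |w-y|\le K_0\eta,\ \operatorname{Im}w\ge\eta/K_0\big\}\Big]\le C\eta^{-2}.\tag{12}$$

**Step 3. A local limit estimate.** The density $f_\gamma$ has mean $\phi(\gamma)=\kappa\sum_j(E_j+\gamma)^{-1}$ and variance $-\phi'(\gamma)$. By (3), $\phi(\gamma)=-\kappa\operatorname{Im}(wS(w))/\operatorname{Im}w$ at $w=w(\gamma)$. Let $\bar\phi$ be the same expression with $S_-$ in place of $S$. By (2), $\bar\phi(\gamma)\asymp m/\sqrt\gamma$. Fix $C_0>1$ such that $\bar\phi(C_0\gamma)\le\bar\phi(\gamma)/2$ for small $\gamma$.

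Call $t$ *$(\gamma,K)$-regular* if $|\Delta|\le K/\sqrt\gamma$ at $w(\gamma)$ and at $w(C_0\gamma)$. Then $|\phi-\bar\phi|\le CK/\gamma$ at $\gamma$ and at $C_0\gamma$. Convexity and the definition of $\phi$ give
$$\frac{\phi(\gamma)-\phi(C_0\gamma)}{(C_0-1)\gamma}\le-\phi'(\gamma)\le\frac{\phi(\gamma)}\gamma .$$
If $t$ is regular and $m\sqrt\gamma$ is large enough in terms of $K$, then
$$-\phi'(\gamma)\asymp m\gamma^{-3/2},\qquad f_\gamma(\bar\phi(\gamma))\asymp\gamma^{3/4}m^{-1/2}.\tag{13}$$

The first relation follows from the preceding display. For the second, note that each weight $(E_j+\gamma)^{-1}$, and also $|\phi(\gamma)-\bar\phi(\gamma)|$, is at most $b=C_K(m\sqrt\gamma)^{-1/2}$ standard deviations. As $b\to0$, the characteristic function of the standardized sum tends to $e^{-\xi^2/2}$. For $b\le1/2$ its modulus is at most $(1+b^2\xi^2)^{-1/(2b^2)}\le(1+\xi^2/4)^{-2}$. By Fourier inversion the standardized density converges uniformly to the normal density, which proves (13).

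Passing to subsequences, we distinguish two cases.

- *Case I:* $N/m^2\to0$. Then $M=\theta_0$, and we put $\alpha_0=\alpha$.
- *Case II:* $N/m^2\ge c$. Then $M\asymp m$, and we put $\alpha_0=c_0m^2$, with a constant $c_0$ so small that $\alpha\ge2\alpha_0$.

From now on $\gamma$ is a solution of $\bar\phi(\gamma)=\alpha_0$. Then $m\sqrt\gamma\asymp m^2/\alpha_0$, which is as large as we wish if $c_0$ is small. By Lemma 3.1(i), under $\mathbb P_{w(\gamma)}$ the spectrum is $(\gamma,K_1)$-regular with probability at least $1/2$, where $K_1$ does not depend on $c_0$. Fix $c_0$ so that (13) applies with $K_1$. Then $\sqrt\gamma\asymp1/M$ in both cases, and (11) gives
$$\bar\ell(y,\alpha_0)\ge c\,e^{\gamma\alpha_0}\gamma^{3/4}m^{-1/2}\,\Omega(w(\gamma)).\tag{14}$$

Take $\eta=1/M$ in (12), with $K_0$ so large that the convex set there contains $w(\gamma)$, $w(C_0\gamma)$ and $\omega$. Let $\mathcal G$ be the event that $|\Delta|\le KM$ on this set, intersected with the two events of Step 2. Its probability is at least $1-C/K^2-o(1)$. On $\mathcal G$ the spectrum is $(\gamma,CK)$-regular and $|H(w(\gamma))-H(\omega)|\le C_K$. By (4),
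$$T_{w(\gamma)}\le C_KT_\omega\quad\text{on }\mathcal G .\tag{15}$$

In Case I, formulas (11), (13), (14) and (15) give $\ell/\bar\ell\le C_KT_\omega$ on $\mathcal G$. Since $y$ has a bounded density on $\mathcal I$,
$$\mathbb P(\mathcal G,\ t\in\mathcal A_\omega)\le\frac{C_K}M\sum_{w\in\mathcal N_L}\mathbb P_w(\mathcal A_w).\tag{16}$$
Letting $N\to\infty$ and then $K\to\infty$ proves the lemma in this case. It remains to obtain (16) in Case II.

**Step 4. The normalization in Case II.** Let $\vartheta\to0$ in (8), (9) and (10). Under the probability measure proportional to $V_-^{-\kappa r}\Lambda$, the pair $(\varepsilon/V_-,\varepsilon V_+)$ has the law of $(1-B_1,1-B_1B_2)$. With $x=1/V_-$, this gives
$$\sum_ja_jE_j=\frac{(x-y)^2}x+\frac{(1-\varepsilon x)(1-B_2)}\varepsilon .$$
The function $F(s)=s^{\kappa(r-1)}\mathbb Ee^{-s(1-B_2)}$ is nondecreasing, being proportional to $\int_0^s\xi^{\kappa(r-1)-1}(1-\xi/s)^{\kappa N-1}e^{-\xi}d\xi$. Up to a factor independent of $\alpha$,
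$$\bar\ell(y,\alpha)=\alpha^{\kappa-1}\int_0^{1/\varepsilon}e^{\psi(x)-\alpha(x-y)^2/x}\,F\Big(\frac{\alpha(1-\varepsilon x)}\varepsilon\Big)\frac{(1-\varepsilon x)^{\kappa-1}}x\,dx,$$
where $\psi(x)=\kappa k\log x+\kappa(p-r)\log(1-\varepsilon x)$. This function is concave, and $\psi'=O(m)$ near $y$.

For $\alpha\ge2\alpha_0$, restricting to $|x-y|\le\alpha^{-1/2}$ bounds the integral below by $c\,\alpha^{-1/2}e^{\psi(y)}F(\alpha_0/\varepsilon)$. At $\alpha_0$, the inequality $\psi(x)\le\psi(y)+Cm|x-y|$ bounds it above by $Cm^{-1}e^{\psi(y)}F(\alpha_0/\varepsilon)$. Together with (14),
$$\bar\ell(y,\alpha)\ge c\,(\alpha/m^2)^{\kappa-3/2}\,m^{-2}\,\Omega(w(\gamma)).\tag{17}$$

**Step 5. The likelihood in Case II.** Order the points so that $E_1\le E_2\le\cdots$. We add to $\mathcal G$ the conditions
$$E_2\le K/m^2,\qquad \sum_{j\ge2}E_j^{-1}\le Km^2,\tag{18}$$
and check that they hold with probability close to one for large $K$.

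For the first condition, take $\gamma'=K'/m^2$ with $K'$ large. By (12) and (13), with probability close to one we have $\phi(\gamma')\le Cm/\sqrt{\gamma'}$ and
$$cm\gamma'^{-3/2}\le-\phi'(\gamma')\le\gamma'^{-2}+\phi(\gamma')/E_2 .$$
This forces $E_2\le C\gamma'$.

For the second condition, suppose $E_2\le b^2/m^2$. By interlacing, the spectrum of $Z'$ has a point within $Cb/m$ of $y$. By (3) and Lemma 3.1(i) at $w_*$, the expected number of its points in $[0,2]$ is $O(m)$. Since $y$ has a bounded density given $Z'$, this event has probability at most $Cb$. Outside it, (12) gives
$$\sum_{j\ge2}E_j^{-1}\le\kappa^{-1}(1+b^{-2})\,\phi(m^{-2})=O_P(m^2).$$

Now use (11) with $-E_1/2$ in place of $\gamma$. Write $\varrho_j=E_j-E_1/2\in[E_j/2,E_j]$ and $f=f_{-E_1/2}$. We claim that (18) implies
$$f(\alpha)\le C_K\varrho_1^\kappa\alpha^{\kappa-1}.\tag{19}$$
For $\kappa=1$ this holds because the density of $G_1/\varrho_1$ is at most $\varrho_1$.

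For $\kappa=1/2$, size-biasing gives $\alpha f(\alpha)=\kappa\sum_j\varrho_j^{-1}f^{(j)}(\alpha)$, where $f^{(j)}$ is the density of the sum with the shape of $G_j$ raised by one. We have $f^{(1)}(\alpha)\le C\varrho_1^{3/2}\alpha^{1/2}$. For $j\ge2$, $f^{(j)}$ is bounded by the supremum of the density of $G_1/\varrho_1+G_2/\varrho_2$, which is $\sqrt{\varrho_1\varrho_2}$. Thus $\alpha f(\alpha)\le C\sqrt{\varrho_1\alpha}+C_Km\sqrt{\varrho_1}$. Since $\alpha\ge cm^2$, (19) follows.

By (18), $E_1+\gamma\le C_K/m^2$ and $\prod_{j\ge2}(E_j+\gamma)/\varrho_j\le C_K$. Hence
$$\ell\le C_K\,\alpha^{\kappa-1}m^{-2\kappa}e^{-\alpha E_1/2}\,\Omega(w(\gamma))\,T_{w(\gamma)}.$$
Dividing by (17) and using (15), we get
$$\ell/\bar\ell\le C_K\frac{\sqrt N}m\,e^{-cNE_1}\,T_\omega\quad\text{on }\mathcal G .$$

Fix $t$ and a cell of level $L$, and integrate over the values of $y$ in this cell that satisfy (18). The point $t_j$ giving $E_1$ lies within $C_K/m$ of the cell. If any such $y$ exists, the second condition in (18) allows at most $C_K$ points there. Each contributes at most $CN^{-1/2}$ to $\int e^{-cNE_1}dy$. Since $M\asymp m$, this proves (16). $\square$

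## 4. Conclusion

When the numbers of predictors and observations are nearly equal, the absence of an outlier does not decide whether a singular value can be estimated from the least squares coefficients. Below the threshold, a real signal of rank one cannot be estimated consistently. A complex one can, and its optimal accuracy is governed by the arcsine law. A repeated singular value can be estimated with relative error $O_P(1/M)$ in both cases.

We assumed Gaussian data and knowledge of $\theta$ up to a constant factor. We have not treated the threshold itself or matrices with several distinct singular values.

## Appendix. Estimates for the Jacobi ensemble

Here we prove Lemma 3.1. By (1) and the Jacobian of the singular value decomposition [6, Chapter 3], $\mathbb P_0$ has density proportional to
$$\prod_jt_j^{\kappa(k+1)-1}(1-\varepsilon t_j)^{\kappa(p-r+1)-1}\prod_{j<l}|t_j-t_l|^{2\kappa}$$
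on $(0,1/\varepsilon)^r$. Multiply it by $\prod_{b,j}|w_b-t_j|^{-2\kappa q_b}$, with $w_b\in\mathcal R_\eta$ and $q_b$ bounded. Let $\mathbb E$ and $\|\cdot\|_2$ refer to the resulting probability measure. Define
$$\mathcal K(w,w')=\sum_j\frac{h(t_j)}{(w-t_j)(w'-t_j)}=-\frac{h(w)S(w)-h(w')S(w')}{w-w'}-\varepsilon r.\tag{20}$$

We integrate by parts along the vector field
$$\frac{h(t)}{w-t}=\frac{h(w)}{w-t}+\varepsilon(t+w)-1,$$
which vanishes at both endpoints. Write $\Pi=\Pi_w(S(w))$. For smooth $\Psi(t)$, the result is the loop equation
$$\mathbb E\big[(\kappa\Pi+R)\Psi\big]=-\mathbb E\sum_j\frac{h(t_j)}{w-t_j}\,\partial_j\Psi,\tag{21}$$
where
$$R=(1-\kappa)\mathcal K(w,w)+\kappa\sum_bq_b\big[\mathcal K(w,w_b)+\mathcal K(w,\bar w_b)\big].$$

**Proof of (i):** Let $w$ range over the points of $\mathcal R$ with $\operatorname{Im}w\ge\eta/2$, and put $\Xi=m+\sup_w\|S(w)\|_2<\infty$. Since $0\le h(t_j)\le t_j$, the Cauchy–Schwarz inequality and (3) give $\|R\|_2\le C\Xi/\eta$.

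Take $\Psi=\overline\Pi$ in (21). We have $|\partial_j\Pi|\le C(m+|S|)|w-t_j|^{-2}$ and $t_j/|w-t_j|\le C/\eta$. By (3), the right side of (21) is $O(\Xi^2/\eta^2)$. It follows that $\|\Pi\|_2\le C\Xi/\eta$.

Now $\Pi=h(w)\,\Delta\,(S-S_+)$. Since $\operatorname{Im}S\le0$, (2) gives $|S-S_+|\ge c(m+|\Delta|)$. Hence
$$m\|\Delta\|_2+\|\Delta\|_2^2\le C\Xi/\eta .$$
As $\eta\ge c/m$, this implies $\Xi^2\le Cm^2+Cm\Xi$. Therefore $\Xi\le Cm$ and $\|\Delta\|_2\le C/\eta$. $\square$

**Proof of (ii):** Let $w\in\mathcal R_\eta$ and $D=h\,(S_--S_+)$, so that $|D|\asymp m$. By the bound just proved,
$$\mathbb E\Pi=D(w)\,\mathbb E\Delta(w)+O(\eta^{-2}).$$
Cauchy's estimates give $(h\,\mathbb E\Delta)'=O(\eta^{-2})$ on $\mathcal R_\eta$. They also give $(hS_\pm)'=O(m)$ on the convex hull of $\mathcal R_\eta$ and its conjugate. By (20), $\mathbb E\mathcal K(w,w)$ and $\mathbb E\mathcal K(w,w_b)$ are $O(m+\eta^{-2})$.

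Since $S(\bar w_b)=S_+(\bar w_b)+\overline{\Delta(w_b)}$ and $|w-\bar w_b|\ge2\eta$, we also have
$$\mathbb E\mathcal K(w,\bar w_b)=-\frac{D(w)}{w-\bar w_b}+O(m+\eta^{-2}).$$
Equation (21) with $\Psi=1$ now yields
$$\mathbb E\Delta(w)=\sum_b\frac{q_b}{w-\bar w_b}+O\Big(1+\frac1{m\eta^2}\Big).\tag{22}$$

Start with all points $w_b$ at $w_*$, where $H=0$. Move them horizontally to their final real parts. By (22), the log-Laplace transform in (ii) remains $O(\sum|q_b|)$, and so does the claimed main term.

Next lower the points at a common speed, stopping each at its final height. When the moving points are at height $\eta'$, all points lie in $\mathcal R_{\eta'}$. The derivative of the log-Laplace transform with respect to $\operatorname{Im}w_b$ is $-2\kappa q_b\operatorname{Re}\big(i\,\mathbb E\Delta(w_b)\big)$. By (22), it differs from the derivative of $-\kappa\sum_{b,b'}q_bq_{b'}\log|w_b-\bar w_{b'}|$ by $O\big(|q_b|(1+m^{-1}\eta'^{-2})\big)$. This error integrates to $O(|q_b|)$ over $c/m\le\eta'\le1$.

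Under $\mathbb Q$ there is one more point, fixed at $w_*$, which adds only $O(1)$ to (22). $\square$

## References

[1] T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 1951.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[3] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[4] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

[5] P. Bourgade, K. Mody, and M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390, 2022.

[6] P. J. Forrester. *Log-Gases and Random Matrices.* Princeton University Press, 2010.

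[7] P. J. Forrester, A. A. Rahman, and N. S. Witte. Large $N$ expansions for the Laguerre and Jacobi β ensembles from the loop equations. arXiv:1707.04842, 2017.

[8] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 1975.

[9] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.

[10] I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48, 2020.

[11] J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 1985.

[12] V. Kargin. On estimation in the reduced-rank regression with a large number of responses and predictors. arXiv:1409.6779, 2014.

[13] G. Lambert and J. Najnudel. Subcritical multiplicative chaos and the characteristic polynomial of the CβE. Preprint, 2024.

[14] R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, Springer, 1997.

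[15] A. Onatski. Detection of weak signals in high-dimensional complex-valued data. *Random Matrices Theory Appl.* 3, 2014.

[16] A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.
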